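\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aal}{\bar\alpha}
\newcommand{\asi}{\bar\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Critical relaxation of large linear processes:\\ beyond factorizable kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study large Hawkes and Vector AutoRegressive (VAR) systems at the instability point,
allowing a different delay kernel on each directed link. We assume a sector condition
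on the interactions, criticality at zero frequency only, and a regular limit of large size.
For non-negative interactions we prove that the binned autocorrelation is of order
$\tau^{-\gamma}$ if and only if a fraction of order $\epsilon^{1+\gamma}$ of the spectrum of
the symmetrized interaction matrix lies within $\epsilon$ of $1$. The delays need a moment
of order $\max(1,\gamma)$, or of some order above $1$ if $\gamma=1$, and these orders are
optimal. For interactions of any sign with such an edge, the tail agrees up to
$o(\tau^{-\gamma})$ with that of an Ornstein--Uhlenbeck process built from the mean delays.
This gives exact amplitudes for next-neighbor lattices and centered Wigner matrices with
suitable independent random kernels. We also construct sparse non-negative random matrices
realizing every $\gamma>0$, in answer to a question of Mastromatteo, Bacry and Muzy.
\end{abstract}

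\section{Introduction}
A network of units with short memory can relax very slowly when it operates close to an
instability. Mastromatteo, Bacry and Muzy~\cite{MBM} quantified this effect for VAR and Hawkes
processes. Their central finding is that, if the spectral density of the interaction matrix
$\alpha$ vanishes like $(1-\lambda)^\gamma$ at $\lambda=1$, then the average autocorrelation
decays like $\tau^{-\gamma}$. It gives $\tau^{1-D/2}$ on a lattice of dimension $D\ge3$ and
$\tau^{-1/2}$ in the Gaussian Orthogonal Ensemble (GOE).

Their derivation splits the system into independent modes. It therefore needs a factorized
kernel $\Phi(t)=\alpha\phi(t)$, a normal matrix $\alpha$ and a homogeneous noise. It is
carried out for exponential $\phi$, and extended to all $\phi$ of finite mean by a formal
expansion at low frequency. Several lines of research bear on these restrictions:
\begin{itemize}
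\item For Ornstein--Uhlenbeck dynamics with symmetric couplings, the same law appears
in~\cite{CB,McC}, and unequal noise levels are considered in~\cite{FMB}. Whether
non-orthogonal eigenvectors change the exponent is raised as an open question in~\cite{McC}.
\item For Ornstein--Uhlenbeck dynamics with asymmetric couplings, there are rigorous results
for independent entries~\cite{EKR} and exact formulae for an oscillating block
ensemble~\cite{GH}. These models lie outside our class. Tiberi, Dahmen and Helias~\cite{TDH}
find that the tail depends on whether slow modes oscillate faster than they decay. Our sector
condition is an operator form of this distinction.
\item Critical Hawkes processes with one component are treated in~\cite{BM,Kir,HX}, and limit
theorems for spatially extended ones in~\cite{DFH,GWZ}.
\item A factorized kernel leads to scalar weighted renewal sums, for which the role of rare
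long delays is known~\cite{BB,CD}. Operator renewal theory~\cite{Sar} needs no factorization,
but it assumes that the critical eigenvalue is isolated.
\end{itemize}
We know of no earlier result that links the spectral edge to the relaxation of a general
network whose links have different kernels. The matrices $\Phi(t)$ then do not commute, and
no basis decouples the dynamics. We treat this case under the assumptions of
Sec.~\ref{sec:ass}, from three points of view.

{\bf Exponent.} For non-negative interactions, the law $\tau^{-\gamma}$ is \emph{equivalent}
to the corresponding edge behavior of $(\alpha+\alpha^T)/2$ (Theorem~\ref{th:main}).
Factorization, normality and homogeneity are not required.

{\bf Amplitude.} For interactions of any sign, the tail depends on the kernel only through
$\alpha$ and the matrix of first moments, up to $o(\tau^{-\gamma})$ (Theorem~\ref{th:red}).

{\bf Memory.} We find the exact order of the moment needed on the delays. A finite mean is
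enough for $\gamma<1$. For every $\gamma\ge1$, and so on lattices of dimension $D\ge4$, the
formal extension in~\cite{MBM} fails (Proposition~\ref{pr:opt}).

Section~\ref{sec:model} sets up the models and Section~\ref{sec:res} states the general
results. Section~\ref{sec:lat} applies them to lattices. Section~\ref{sec:ran} deals with
random networks, including the non-negative ensemble asked for in~\cite{MBM}.
Section~\ref{sec:con} concludes, and the longer proofs are in the Appendices.

\section{Linear systems with heterogeneous kernels}
\label{sec:model}
We write $\tr=N^{-1}\mathrm{Tr}$, $\|B\|_q=(\tr|B|^q)^{1/q}$, $\|B\|$ for the operator norm,
and $\re B=(B+B^*)/2$. Inequalities between Hermitian matrices are in the sense of quadratic
forms, while ``non-negative'' refers to the entries. The letters $K$ and $\kappa$ denote
positive constants independent of $N$, which may change from line to line.

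\subsection{VAR and Hawkes processes}
For each $N$ in a sequence tending to infinity, let $\Phi(t)$, $t\ge0$, be a real integrable
$N\times N$ kernel. The continuous-time VAR process solves $dX=(\Phi*dX)\,dt+d\xi$, where
$\xi$ is a Wiener process with diagonal covariance $\Sigma$. The Hawkes process is the
counting process with intensity $\mu+\Phi*dX$, where $\Phi$ is non-negative. In that case
$\Sigma$ is the diagonal matrix of the mean intensities $\Lambda=(\id-\alpha)^{-1}\mu$. We set
\[
\alpha=\int_0^\infty\Phi(t)\,dt,\qquad M=\int_0^\infty t\,\Phi(t)\,dt,\qquad
A=\id-\alpha,\qquad L=\re A,
\]
and, for $\re z\ge0$,
\[
T(z)=\id-\int_0^\infty e^{-zt}\Phi(t)\,dt,\qquad R(z)=T(z)^{-1},\qquad
w(z)=\int_0^1e^{-zt}dt.
\]
Our assumptions make $T(z)$ invertible on this closed half-plane (Lemma~\ref{le:res}). By the
Paley--Wiener theorem~\cite{GLS}, $R$ is then the Laplace transform of a finite matrix measure
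$\Psi$, and the system has a stationary state. If $\Phi$ is non-negative, so is
$\Psi=\sum_{j\ge0}\Phi^{*j}$.

Our observable is the average autocorrelation over bins of unit length,
\[
C_N(\tau)=\frac1N\sum_i\mathrm{Cov}\big(X_i(\tau+1)-X_i(\tau),\,X_i(1)-X_i(0)\big).
\]
It is the function $\overline{c(\tau)}$ of~\cite{MBM} convolved with
$\triangle(t)=(1-|t|)_+$. We bin because the kernels are not assumed to be bounded. Let
$g=\Psi*\mathbf 1_{[0,1]}$, with Laplace transform $G=wR$. The standard covariance formula of
both models~\cite{Haw,MBM} reads
\begin{equation}\label{eq:cov}
C_N(\tau)=\int_0^\infty\tr\big[g(t+\tau)\Sigma g(t)^T\big]dt
=\frac1{2\pi}\int_{\mathbb R}e^{i\omega\tau}\tr\big[G(i\omega)\Sigma G(i\omega)^*\big]d\omega .
\end{equation}
As in~\cite{MBM}, the limit $N\to\infty$ comes first. A statement about $C(\tau)$ as
$\tau\to\infty$ means that it holds for both $C_+(\tau)=\limsup_NC_N(\tau)$ and
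$C_-(\tau)=\liminf_NC_N(\tau)$. The symbol $\asymp$ means that a ratio stays between two
positive constants, and $\sim$ that it tends to one.

\subsection{Assumptions}
\label{sec:ass}
Let $\nu_N$ be the empirical spectral measure of $L$. Let $P_\epsilon$ be the spectral
projection of $L$ on $[0,\epsilon]$, and put $n_N(\epsilon)=\tr P_\epsilon$. We say that $B$
\emph{has angle} $\theta$ if, for every $u\in\mathbb C^N$, the number $\ip u{Bu}$ lies in the
closed sector $|\arg|\le\theta$. We require the following for all large $N$.
\begin{itemize}
\item {\bf (A1) Short Memory Assumption.} For some $p\ge1$, the function
\[
\vartheta(s)=\sup_N\sup_{|u|=|v|=1}\int_s^\infty(1+t)^p\,|\ip u{\Phi(t)v}|\,dt
\]
is finite at $s=0$ and tends to zero as $s\to\infty$.
\item {\bf (A2) Sector Assumption.} $L$ is positive definite. There are constants
$\beta,\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2<\pi/2$ such that $A$ has angle
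$\theta_1$, $M+\beta L$ has angle $\theta_2$, and $\re(M+\beta L)\ge\kappa$.
\item {\bf (A3) Non-resonance Assumption.} For every $r>0$, the matrix $R(z)$ exists and is
bounded on $\{\re z\ge0,\ |z|\ge r\}$, uniformly in $N$.
\item {\bf (A4) Regular Limit Assumption.} We have $\kappa\le\Sigma\le K$, the measures
$\nu_N$ converge weakly to some $\nu$, and
$\lim_{\epsilon\to0}\limsup_N\int_{(0,\epsilon]}x^{-1}d\nu_N(x)=0$.
\end{itemize}
The last condition prevents a vanishing fraction of the modes from carrying a finite part of
the variance. We write $n(\epsilon)=\nu([0,\epsilon])$. A density vanishing like
$(1-\lambda)^\gamma$ corresponds to $n(\epsilon)\asymp\epsilon^{1+\gamma}$ as $\epsilon\to0$.

\subsection{Case of a non-negative kernel}
Call a family of probability densities on $[0,\infty)$ \emph{$p$-regular} if, uniformly over
the family, $\int_s^\infty(1+t)^p\phi\to0$ as $s\to\infty$ and $\int_E\phi\to0$ as the Lebesgue
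measure of $E$ tends to zero. Any finite family with finite $p$-th moments is $p$-regular. So
is any family dominated by one function $\varphi$ with $\int(1+t)^p\varphi<\infty$.

\begin{proposition}\label{pr:pos}
Let $\Phi_{ij}=\alpha_{ij}\phi_{ij}$, with the $\phi_{ij}$ chosen arbitrarily in a fixed
$p$-regular family, $p\ge1$. Suppose that $\alpha$ is non-negative, that $L>0$, and that $A$
has a fixed angle $\theta_1<\pi/2$. Then (A1)--(A3) hold.
\end{proposition}

The proof is in App.~\ref{app:ver}. For symmetric $\alpha$ one has $\theta_1=0$. No relation
between $\phi_{ij}$ and $\phi_{ji}$ is needed.

\section{Relaxation at criticality}
\label{sec:res}
The exponent $\gamma>0$ and the order $p$ in (A1) will be related by
\begin{equation}\label{eq:mom}
p\ge\max(1,\gamma),\qquad (p,\gamma)\ne(1,1).
\end{equation}

\subsection{The exponent}
\begin{theorem}\label{th:main}
Assume (A1)--(A4) and \eqref{eq:mom}.
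\begin{itemize}
\item[(a)] If $n(\epsilon)=O(\epsilon^{1+\gamma})$, then $C(\tau)=O(\tau^{-\gamma})$.
\item[(b)] If $\Phi$ is non-negative, then
\[
C(\tau)\asymp\tau^{-\gamma}\quad(\tau\to\infty)\qquad\Longleftrightarrow\qquad
n(\epsilon)\asymp\epsilon^{1+\gamma}\quad(\epsilon\to0).
\]
\end{itemize}
\end{theorem}
Part (a) is proved in App.~\ref{app:up} and part (b) in App.~\ref{app:low}.

{\bf Limit points.} When we pass from $n$ to $C$, the constants and the range of $\tau$ depend
only on the bounds in the assumptions and on those for $n$. By taking subsequences, the
convergence of $\nu_N$ can therefore be dropped in this direction, provided that all its limit
points satisfy the same bounds.

\subsection{The amplitude}
Call a sequence of matrices $B$ of bounded norm \emph{negligible} if
\[
\limsup_N\|P_\epsilon BP_\epsilon\|_2^2=o(\epsilon^{1+\gamma})\qquad(\epsilon\to0).
\]
Such matrices need not be small in norm. If $n(\epsilon)=O(\epsilon^{1+\gamma})$, then $L$ is
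negligible, because $\|P_\epsilon LP_\epsilon\|_2^2\le\epsilon^2n_N(\epsilon)$.

\begin{theorem}\label{th:red}
Assume (A1)--(A4), \eqref{eq:mom} and $n(\epsilon)=O(\epsilon^{1+\gamma})$. Let $M_\circ$ be
real, with angle $\theta_2$ and $\re M_\circ\ge\kappa$, and let $\Sigma_\circ$ be a covariance
matrix. Suppose that $M-M_\circ$ and $\Sigma-\Sigma_\circ$ are negligible. Let $Z$ be the
stationary solution of
\[
M_\circ\,dZ=-AZ\,dt+d\xi_\circ,
\]
where $\xi_\circ$ is a Wiener process of covariance $\Sigma_\circ$, and let $C_N^\circ$ be the
observable $C_N$ for $dX=Z\,dt$. Then
\[
\limsup_N|C_N(\tau)-C_N^\circ(\tau)|=o(\tau^{-\gamma}).
\]
\end{theorem}
The proof is in App.~\ref{app:red}. The choice $M_\circ=M+\beta L$, $\Sigma_\circ=\Sigma$ is
always allowed. Other choices give explicit results for interactions of any sign.

\begin{corollary}\label{co:amp}
Assume (A1)--(A4) and \eqref{eq:mom}. Let $\alpha$ be symmetric, and let $\Sigma-\asi\id$ be
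negligible for a constant $\asi>0$.
\begin{itemize}
\item[(a)] If $M-M^T$ is negligible and $n(\epsilon)\asymp\epsilon^{1+\gamma}$, then
$C(\tau)\asymp\tau^{-\gamma}$.
\item[(b)] If $M-m\id$ is negligible and $n(\epsilon)\sim a\epsilon^{1+\gamma}$, with
$a,m>0$, then
\begin{equation}\label{eq:amp}
C(\tau)\sim\frac{a(1+\gamma)\Gamma(\gamma)\,\asi}{2m}\Big(\frac m\tau\Big)^{\gamma}.
\end{equation}
\end{itemize}
\end{corollary}
\begin{proof}
We apply Theorem~\ref{th:red} with $\Sigma_\circ=\asi\id$.

(a) Only the lower bound is needed. Take $M_\circ=\re M+\beta L$ and put
$\tilde L=M_\circ^{-1/2}LM_\circ^{-1/2}$. The response function of $Z$ is
$\Psi_\circ(t)=M_\circ^{-1/2}e^{-t\tilde L}M_\circ^{-1/2}$. It is positive definite and
decreasing in $t$. The average autocorrelation of $Z$ is thus
\[
\asi\int_0^\infty\tr[\Psi_\circ(s+t)\Psi_\circ(s)]\,ds\ \ge\ \asi\,t\,\tr\Psi_\circ(2t)^2
\ \ge\ \kappa t\,\tr e^{-4t\tilde L}\ \ge\ \kappa t\,n_N(1/t).
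\]
The last two steps use the min-max principle and $\kappa\le M_\circ\le K$. Now convolve with
$\triangle$.

(b) Take $M_\circ=m\id$. The average autocorrelation of $Z$ is
$\frac{\asi}{2m}\int x^{-1}e^{-x|t|/m}d\nu_N$. By (A4), $\nu_N$ may be replaced by $\nu$ in the
limit. Integration by parts and the substitution $x=my/t$ give \eqref{eq:amp}.
\end{proof}

\subsection{Optimality of the assumptions}
\begin{proposition}\label{pr:opt}
(a) Let $\alpha$ be symmetric and non-negative, with $L>0$, $\Sigma=\asi\id$, (A4) and
$n(\epsilon)\asymp\epsilon^{1+\gamma}$. If $p\ge1$ violates \eqref{eq:mom}, there is a bounded
probability density $\phi$ with finite $p$-th moment such that, for $\Phi=\alpha\phi$,
\[
\limsup_{\tau\to\infty}\tau^\gamma C_-(\tau)=\infty.
\]
(b) For every $D\ge3$ there are Hawkes systems with exponential factorized kernel and normal
$\alpha$ that satisfy $L>0$, (A1), (A3), (A4) and $n(\epsilon)\asymp\epsilon^{D/2}$, but for
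which $C(\tau)=o(\tau^{1-D/2})$.
\end{proposition}
Thus the range \eqref{eq:mom} cannot be enlarged, and the sector condition cannot be dropped
from Theorem~\ref{th:main}(b). The examples are given in App.~\ref{app:opt}.

\section{The case of a lattice}
\label{sec:lat}
\subsection{A disordered network}
Place the components on a discrete torus of dimension $D$. Let $\id-\Delta$ be the transition
matrix of the simple random walk, so that $\Delta$ has eigenvalues
$1-D^{-1}\sum_d\cos k_d$. Let $Q$ be doubly stochastic. We assume that $\id-Q$ has a fixed angle
smaller than $\pi/2$, and that
\begin{equation}\label{eq:ell}
\kappa\,\Delta^{s/2}\le\re(\id-Q)\le K\,\Delta^{s/2},\qquad 0<s\le2,\quad s<D.
\end{equation}
We consider the Hawkes process with
\begin{equation}\label{eq:haw}
\Phi_{ij}=\aal\,Q_{ij}\phi_{ij},\qquad \mu_i=(1-\aal)\bar\Lambda,\qquad
\aal\to1,\qquad N(1-\aal)\to\infty .
\end{equation}
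Here $\bar\Lambda>0$ is fixed, $\Sigma=\bar\Lambda\id$, and the scaling of $\aal$ is the one
of~\cite{MBM}.

Comparison of Dirichlet forms gives \eqref{eq:ell} with $s=2$ if $Q$ has bounded range and
$Q_{ij}+Q_{ji}\ge\kappa$ for neighbors. It gives \eqref{eq:ell} with $s<2$ if
$Q_{ij}\asymp|i-j|^{-D-s}$ for $i\ne j$. The angle condition holds for symmetric $Q$. It also
holds when $Q$ is a positive combination of directed cycles of length at most $\ell$, as for
the centered chains of~\cite{Mat}. Indeed, on such a cycle the identity minus the cyclic shift
is normal and has angle $\pi/2-\pi/\ell$. These matrices $Q$ are in general not normal.

\subsection{Criticality}
\begin{corollary}\label{co:lat}
Let $\gamma=D/s-1$, and let the $\phi_{ij}$ lie in a $p$-regular family with $p$ as in
\eqref{eq:mom}. Then $C(\tau)\asymp\tau^{1-D/s}$. If moreover $Q=\id-\Delta$ and the
$\phi_{ij}$ are i.i.d., with $m=\E\int t\phi_{ij}(t)dt$, then almost surely
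\[
C(\tau)\sim\frac{\bar\Lambda}{(D-2)\,m}\Big(\frac D{2\pi}\Big)^{D/2}
\Big(\frac m\tau\Big)^{D/2-1}.
\]
\end{corollary}
\begin{proof}
By min-max, the ordered eigenvalues of $L$ are comparable to the ordered numbers
$1-\aal+|k|^s$, where $k$ runs over the wave vectors. So all limit points satisfy
$n(\epsilon)\asymp\epsilon^{D/s}$, with the same constants. At most $KNr^D$ nonzero wave vectors
have $|k|\le r$, and hence
\[
\int_{(0,\epsilon]}x^{-1}d\nu_N\le\frac{1}{N(1-\aal)}+K\epsilon^\gamma .
\]
Proposition~\ref{pr:pos} and Theorem~\ref{th:main} give the first claim.

For $Q=\id-\Delta$, the expansion $|k|^2/(2D)$ of the eigenvalues gives
$n(\epsilon)\sim(D\epsilon/2\pi)^{D/2}/\Gamma(1+D/2)$. Translation invariance gives
$(P_\epsilon)_{ii}=n_N(\epsilon)$. By Lemma~\ref{le:avg} in App.~\ref{app:ver}, $M-m\id$ is
negligible, and \eqref{eq:amp} applies.
\end{proof}

\section{The case of random networks}
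\label{sec:ran}
\subsection{Wigner ensembles}
\subsubsection{Definition}
Let $H$ be real symmetric, with independent centered entries on and above the diagonal. The
variables $\sqrt NH_{ij}$ have one fixed law of variance $1/4$ for $i<j$ and one fixed law for
$i=j$, both with all moments finite. This includes the centered critical GOE of~\cite{MBM}. We
consider the VAR process with
\[
\Phi_{ij}=\aal H_{ij}\phi_{ij},\qquad \aal\to1,\qquad
1-\aal\ge N^{-2/3+\delta}\quad\text{for some }\delta>0.
\]
The $\phi_{ij}$ are i.i.d.\ over \emph{ordered} pairs, and are drawn from a fixed finite list
of probability densities with finite means. We put $m_{ij}=\int t\phi_{ij}(t)dt$ and
$m=\E m_{ij}$. The $\Sigma_{ii}$ are i.i.d.\ in $[\kappa,K]$ with mean $\asi$. The three
families are independent.

\subsubsection{Criticality}
\begin{corollary}\label{co:wig}
Almost surely, $C(\tau)\sim\asi\sqrt{2/(\pi m\tau)}$.
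\end{corollary}
\begin{proof}
We use two consequences of the local semicircle law~\cite{BK}, valid for real and complex
Wigner matrices with all moments bounded. In our normalization, almost surely for large $N$:
\begin{itemize}
\item each eigenvalue is within $N^{-2/3+\delta}$ of the corresponding quantile of the
semicircle law on $[-1,1]$;
\item for a fixed non-real $\zeta$, $\max_i|(H-\zeta)^{-1}_{ii}|\le3$.
\end{itemize}
By the first fact, $\|\alpha\|<1$ and the $j$-th smallest eigenvalue of $L$ is at least
$\kappa(j/N)^{2/3}$. So (A4) holds, with $n(\epsilon)\sim\frac{4\sqrt2}{3\pi}\epsilon^{3/2}$.
The second fact, at $\zeta=1+i\epsilon$, gives $\max_i(P_\epsilon)_{ii}\le K\epsilon$.

Attach a complex number to each density in the list, and let $y_{ij}$ be the number attached
to $\phi_{ij}$. Write $\odot$ for the entrywise product. The matrix $\re(H\odot y)$ has entries
$H_{ij}(y_{ij}+\overline{y_{ji}})/2$, so it is again a Wigner matrix, possibly of zero variance.
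Hence
\begin{equation}\label{eq:had}
\|\re(H\odot y)\|\le(\E|y_{12}|^2)^{1/2}+o(1).
\end{equation}
Applying this to $y$ and $iy$ shows that $\|H\odot y\|$ is bounded. By linearity and a finite
net, \eqref{eq:had} holds almost surely uniformly over bounded choices of the attached numbers.

Taking for $y$ the indicator of one density gives (A1) with $p=1$. Next take
$y_{ij}=\int e^{-zt}\phi_{ij}(t)dt$. By \eqref{eq:gap} below, $\re T(z)$ is bounded below by a
positive constant on $|z|\ge r$, which gives (A3). Finally, $y_{ij}=\beta-m_{ij}$ gives
\[
\re(M+\beta L)\ge\beta-\big((\beta-m)^2+\mathrm{Var}\,m_{12}\big)^{1/2}-o(1)\ge\kappa
\]
for large $\beta$. A bounded matrix with real part at least $\kappa$ has a fixed angle smaller
than $\pi/2$. Since $\theta_1=0$, (A2) holds. Lemma~\ref{le:avg} and \eqref{eq:amp} complete
the proof.
\end{proof}

\subsection{A sparse non-negative ensemble}
Random regular graphs do not produce power laws. For this reason, \cite{MBM} asks for an
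ensemble of non-negative matrices with three properties: (i) an asymptotically deterministic
top eigenvalue, (ii) no gap between that eigenvalue and the bulk, and (iii) a density that
vanishes at the edge. It suggests modifying the Erd\H os--R\'enyi ensemble so as to control the
degrees.

\subsubsection{Definition}
The 2-core of the giant Erd\H os--R\'enyi component can be described as a random multigraph of
minimal degree three whose edges are replaced by paths of independent geometric
lengths~\cite{DLP}. We keep this structure, fix the degrees, and change the law of the lengths.

Fix $\gamma>0$. Draw a uniform 3-regular graph on $V$ vertices, the \emph{skeleton},
conditioned on its Laplacian having spectral gap at least $1/10$. This event has probability
tending to one, since the second adjacency eigenvalue is at most $2\sqrt2+o(1)$ in
probability~\cite{Fri}. Replace edge number $e$ by a path with $\ell_e$ edges, where
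$\ell_1,\ell_2,\dots$ are i.i.d.\ and
\[
\mathbb P(\ell_e\ge j)=j^{-2-2\gamma},\qquad j\ge1.
\]
The resulting graph has $N$ vertices, and $N/V$ converges almost surely to a finite positive
limit. Let $\mathcal L$ be its Laplacian. Set $Q=\id-\mathcal L/3$ and define the Hawkes process
by \eqref{eq:haw}. Each row of $\alpha$ has exactly three nonzero entries, all equal to
$\aal/3$, so no component is close to critical on its own.

\subsubsection{Criticality}
\begin{theorem}\label{th:sparse}
The top eigenvalue of $\alpha$ equals $\aal$. Almost surely, all limit points of $\nu_N$
satisfy $n(\epsilon)\asymp\epsilon^{1+\gamma}$, and
\[
C(\tau)\asymp\tau^{-\gamma}
\]
for every choice of the $\phi_{ij}$ in a $p$-regular family with $p$ as in \eqref{eq:mom}.
\end{theorem}
The proof is in App.~\ref{app:sparse}. The theorem gives (i) and (ii), and it gives (iii) in
the integrated form $n(\epsilon)/\epsilon\asymp\epsilon^\gamma$. Power-law relaxation thus
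requires neither a lattice nor the negative interactions suggested in~\cite{MBM}.

\section{Conclusions}
\label{sec:con}
The link between the spectral edge and the relaxation does not depend on a decomposition into
modes. Under (A1)--(A4) and \eqref{eq:mom}, a Hawkes network has relaxation exponent $\gamma$
exactly when its symmetrized interaction matrix has the corresponding edge. The kernels enter
the leading term only through their integrals and first moments.

The results concern binned correlations, with $N\to\infty$ taken first. For signed
interactions, the upper bound and the reduction hold in the same generality. Our lower bound
for them needs the additional hypotheses of Corollary~\ref{co:amp}. We do not determine the
exponent of networks that violate the sector condition.

\appendix
\section{Resolvent estimates}
The first lemma adapts the usual estimate for sectorial forms~\cite{Kato}; see~\cite{Pru} for
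its use in Volterra equations. For $\re z\ge0$ put $W_z=(L+\min(|z|,1))^{-1}$. By (A1), $L$ is
bounded, so $W_z\ge\kappa$. Besides $T$ we use
\[
T_\circ(z)=A+zM_\circ,\qquad T_\tau(z)=\id-\int_0^\infty e^{-z\min(t,\tau)}\Phi(t)\,dt,
\]
with $M_\circ$ as in Theorem~\ref{th:red}. Their inverses are $R_\circ$ and $R_\tau$.

From now on $k=\lfloor p\rfloor+1\ge2$, and $\varepsilon_\tau$ denotes a quantity that tends to
zero as $\tau\to\infty$, uniformly in $N$ and $z$. For $\tau\ge1$, (A1) gives
\begin{gather}
\|T_\tau(z)-T(z)\|\le2\vartheta(\tau)\,\tau^{1-p}\min(|z|,1/\tau),\label{eq:tr}\\
\|T^{(j)}\|,\ \|T_\tau^{(j)}\|\le K\quad(1\le j<k),\qquad
\|T_\tau^{(k)}\|\le\varepsilon_\tau\tau^{k-p},\label{eq:der}\\
\|T'(z)-M\|,\ \|T_\tau'(z)-M\|\le s|z|\vartheta(0)+2\vartheta(s)\qquad(0<s\le\tau).\label{eq:lin}
\end{gather}
For the last bound in \eqref{eq:der}, split the integral at $t=\sqrt\tau$. For \eqref{eq:lin},
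split it at $t=s$. Note also that $T(0)=T_\tau(0)=A$.

\begin{lemma}\label{le:res}
Assume (A1)--(A3). For $\re z\ge0$ and large $\tau$, each of $R(z)$, $R_\tau(z)$ and
$R_\circ(z)$ has the form $W_z^{1/2}BW_z^{1/2}$ with $\|B\|\le K$. For small real $z>0$, we also
have $\re R(z)\ge\kappa W_z$.
\end{lemma}
\begin{proof}
For given $z$, the numbers $\ip u{Au}$ and $z\ip u{M_\circ u}$ all lie in one cone of opening
at most $\pi/2+\theta_1+\theta_2<\pi$. Rotating its bisector onto the positive axis gives a
number $\zeta$ of modulus one with
\[
\re[\zeta(A+zM_\circ)]\ge\kappa(L+|z|).
\]
For real $z$ we can take $\zeta=1$. This proves the claim for $R_\circ$.

The same inequality holds with $M+\beta L$ in place of $M_\circ$. By \eqref{eq:lin},
\[
T(z)=A+z(M+\beta L)-z\beta L+o(|z|)
\]
in norm, uniformly in $N$. After multiplication by $W_z^{1/2}$ on both sides, the last two
terms tend to zero with $z$. So $Y=W_z^{1/2}T(z)W_z^{1/2}$ satisfies $\re(\zeta Y)\ge\kappa$
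for $|z|\le r_0$, and $\|Y^{-1}\|\le K$ there. For $|z|\ge r_0$ this bound follows from (A3).
By \eqref{eq:tr}, replacing $T$ with $T_\tau$ changes $Y$ by at most $2\vartheta(\tau)$.

Finally, $|\ip u{Au}|\le K\ip u{Lu}$ implies $\|Y\|\le K$. For small real $z$ we get
$\re Y^{-1}=Y^{-1}(\re Y)(Y^{-1})^*\ge\kappa$.
\end{proof}

By H\"older's inequality for Schatten norms, each resolvent has $q$-norm at most
$K\|W_z\|_q$. Hence a product of $q$ resolvents or their adjoints, and of boundedly many
bounded matrices, satisfies
\begin{equation}\label{eq:word}
|\tr(\text{product})|\le K\tr W_z^q .
\end{equation}
This inequality replaces the diagonalization used in~\cite{MBM}. We shall also use
$|w^{(j)}(z)|\le K/(1+|z|)$ and the elementary bound
\begin{equation}\label{eq:om}
\int_{\mathbb R}\frac{\tr\big(L+\min(\max(r,|\omega|),1)\big)^{-q}}{1+\omega^2}\,d\omega
\le K\tr(L+r)^{1-q}\qquad(0\le r\le1,\ q\ge2).
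\end{equation}

\section{Upper bound on the correlations}
\label{app:up}
Write $z=\eta+i\omega$. Let $F(\eta,\omega)=|w(z)|^2\tr[R(z)\Sigma R(z)^*]$. Define $F_\tau$
in the same way from $R_\tau$ and $\Sigma$, and $F_\circ$ from $R_\circ$ and $\Sigma_\circ$. Put
\[
J_j(\tau)=\tr\big[L^{-1}(\id+\tau L)^{-j}\big],\qquad
d\pi_\tau=\big[\tau^{-k}\delta_{1/\tau}(d\eta)
+\eta^{k-1}\mathbf 1_{0<\eta<1/\tau}\,d\eta\big]\,d\omega .
\]

\begin{lemma}\label{le:tay}
Let $f(\eta,\omega)$ be of class $C^k$ on $[0,1]\times\mathbb R$, and suppose that $f$ and its
derivatives up to order $k$ are $O((1+\omega^2)^{-1})$. For $\tau\ge1$,
\[
\Big|\int e^{i\omega\tau}f(0,\omega)\,d\omega\Big|
\le\sum_{j=0}^k\int|\partial_\eta^j\partial_\omega^{k-j}f|\,d\pi_\tau .
\]
\end{lemma}
\begin{proof}
Let $h(\eta)=\int e^{i\omega\tau}f(\eta,\omega)d\omega$. Taylor's formula at $1/\tau$ reads
\[
h(0)=\sum_{j<k}\frac{(-\tau)^{-j}}{j!}h^{(j)}(1/\tau)
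+\frac{(-1)^k}{(k-1)!}\int_0^{1/\tau}\eta^{k-1}h^{(k)}(\eta)\,d\eta .
\]
In the $j$-th term, integrate by parts $k-j$ times in $\omega$.
\end{proof}
For fixed $N$ and large $\tau$, the lemma applies to $F_\tau$ and $F_\circ$, because $L>0$.

{\bf Truncation error.} We have $R-R_\tau=R(T_\tau-T)R_\tau$. So \eqref{eq:tr} and
\eqref{eq:word} give
\begin{equation}\label{eq:err}
\int|F-F_\tau|(0,\omega)\,d\omega
\le\varepsilon_\tau\tau^{1-p}\int\frac{\min(|\omega|,1/\tau)}{1+\omega^2}\tr W_{i\omega}^3\,d\omega
\le\varepsilon_\tau\tau^{1-p}J_1(\tau).
\end{equation}
In the last step, an eigenvalue $x$ of $L$ contributes at most
$K\min(x^{-1},\tau^{-1}x^{-2})$ to the integral.

{\bf Derivatives.} Expand a derivative of order $k$ of $F_\tau$ by the product rule and
$R_\tau'=-R_\tau T_\tau'R_\tau$. A term containing $T_\tau^{(k)}$ or its adjoint has exactly
three resolvents. Every other term has at most $k+2$ resolvents, and its remaining matrix
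factors are bounded. By \eqref{eq:der} and \eqref{eq:word}, these two kinds of terms are at most
\begin{equation}\label{eq:two}
\frac{\varepsilon_\tau\tau^{k-p}\tr W_z^3}{1+\omega^2}
\qquad\text{and}\qquad \frac{K\tr W_z^{k+2}}{1+\omega^2},
\end{equation}
respectively. Integrate against $\pi_\tau$, using \eqref{eq:om} and the identity
\[
\int_0^{1/\tau}\frac{\eta^{j-1}\,d\eta}{(x+\eta)^{j+1}}=\frac1{jx(1+\tau x)^j}.
\]
For the first kind, bound $\eta^{k-1}$ by $\tau^{1-k}$ and take $j=1$. The result is at most
$\varepsilon_\tau\tau^{1-p}J_1(\tau)$. For the second kind take $j=k$, which gives
$KJ_k(\tau)$. Together with \eqref{eq:cov}, \eqref{eq:err} and Lemma~\ref{le:tay}, this proves
\begin{equation}\label{eq:up}
|C_N(\tau)|\le KJ_k(\tau)+\varepsilon_\tau\tau^{1-p}J_1(\tau)
\end{equation}
for large $\tau$, uniformly in $N$.

{\bf Proof of Theorem~\ref{th:main}(a).} By (A4),
$J_j(\tau)\to\int x^{-1}(1+\tau x)^{-j}d\nu$ as $N\to\infty$. Suppose that
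$n(\epsilon)\le K\epsilon^{1+\gamma}$. Summing over dyadic intervals shows that this limit is
$O(\tau^{-\gamma})$ if $j>\gamma$, $O(\tau^{-j}\log\tau)$ if $j=\gamma$, and $O(\tau^{-j})$ if
$j<\gamma$. Under \eqref{eq:mom} we have $k>\gamma$, and therefore
\begin{equation}\label{eq:J}
\lim_NJ_k(\tau)=O(\tau^{-\gamma}),\qquad
\lim_N\varepsilon_\tau\tau^{1-p}J_1(\tau)=o(\tau^{-\gamma}).
\end{equation}
The claim follows from \eqref{eq:up}. \qed

The same dyadic summation gives
\begin{equation}\label{eq:W}
\lim_N\tr(L+r)^{-q}\le Kr^{1+\gamma-q}\qquad(r>0,\ q>1+\gamma).
\end{equation}

\section{Reduction to an Ornstein--Uhlenbeck process}
\label{app:red}
We prove Theorem~\ref{th:red}. Bounds in terms of $\tau$ alone are understood after taking
$\limsup_N$. Apply Lemma~\ref{le:tay} to $F_\tau-F_\circ$. By \eqref{eq:J}, the error
\eqref{eq:err} and the terms containing $T_\tau^{(k)}$ contribute $o(\tau^{-\gamma})$. All
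remaining terms, for $F_\tau$ and for $F_\circ$, obey the second bound in \eqref{eq:two}. Fix
$b\ge2$, let $\tau\ge b$, and split the integral against $\pi_\tau$ into three regions.

{\bf Small and large $|z|$.} On $|z|<1/(b\tau)$ we have $\pi_\tau\le\pi_{b\tau}$. This region
contributes at most $KJ_k(b\tau)\le Kb^{-\gamma}\tau^{-\gamma}$. On $|z|>b/\tau$ we have
$|\omega|>b/(2\tau)$. The $\eta$-factor of $\pi_\tau$ has mass at most $2\tau^{-k}$, so by
\eqref{eq:om} and \eqref{eq:W} this region contributes at most $Kb^{\gamma-k}\tau^{-\gamma}$.
Here $K$ does not depend on $b$.

{\bf Intermediate $|z|$.} It remains to show that, for fixed $b$, the region
$1/b\le\tau|z|\le b$ contributes $o(\tau^{-\gamma})$. The theorem then follows by letting
$b\to\infty$. Constants may now depend on $b$. The region has $\pi_\tau$-mass
$O(\tau^{-k-1})$, so we need the integrand to be $o(\tau^{k+1-\gamma})$, uniformly in $z$. Put
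\[
q=k+2,\qquad W=(L+1/\tau)^{-1},\qquad \sigma=\tau^{1-(1+\gamma)/q}.
\]
Then $\sigma^q=\tau^{k+1-\gamma}$, and $\|W\|_q\le K\sigma$ by \eqref{eq:W}. In this region
Lemma~\ref{le:res} holds with $W$ in place of $W_z$.

Terms with at most $k+1$ resolvents are bounded by $K\tr W^{k+1}=O(\tau^{k-\gamma})$. The
other terms are multiples of
\[
|w|^2\tr\big[R_\tau(T_\tau'R_\tau)^j\,\Sigma\,\big(R_\tau(T_\tau'R_\tau)^{k-j}\big)^*\big],
\qquad0\le j\le k,
\]
and they occur with the same coefficients as their analogues for $F_\circ$. To compare the
two, we replace one factor at a time. Each replacement inserts one of the differences
\[
T_\tau'-M_\circ=B,\qquad \Sigma-\Sigma_\circ=B,\qquad R_\tau-R_\circ=zR_\tau BR_\circ,
\]
or its adjoint. By \eqref{eq:lin} with $s=\sqrt\tau$, in each case $B=B_0+B_1$, where $B_0$ is
$\pm(M-M_\circ)$ or $\Sigma-\Sigma_\circ$, and $\|B_1\|\le\varepsilon_\tau$. In each case $B$
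stands between two resolvents. Since $|z|\,\|W\|\le b$, Lemma~\ref{le:res} and H\"older's
inequality bound the resulting trace by
\[
K\|W\|_q^{q-1}\,\|W^{1/2}BW^{1/2}\|_q .
\]
It suffices to show that the last factor is $o(\sigma)$. This is clear for $B_1$. For $B_0$,
fix $h\ge1$ and let $P=P_{h/\tau}$. Since $B_0$ is negligible,
\[
\|W^{1/2}PB_0PW^{1/2}\|_q\le\tau\,\|B_0\|^{1-2/q}\,\|PB_0P\|_2^{2/q}=o(\sigma).
\]
The rest is $B_0-PB_0P=(\id-P)B_0+PB_0(\id-P)$. We have $(\id-P)W\le2(L+h/\tau)^{-1}$, so by
\eqref{eq:W} its contribution is at most
\[
2\|B_0\|\,\|W\|_q^{1/2}\,\|(\id-P)W\|_q^{1/2}\le K\sigma\,h^{(1+\gamma-q)/(2q)} .
\]
The exponent of $h$ is negative. Let $\tau\to\infty$ and then $h\to\infty$. \qed

\section{Lower bound for a non-negative kernel}
\label{app:low}
\begin{lemma}\label{le:low}
Assume (A1)--(A4) and \eqref{eq:mom}, and let $\Phi$ be non-negative. For every $K_0\ge1$ there
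is $\delta\in(0,1)$ with the following property. If $\eta>0$ is small enough and
\begin{equation}\label{eq:doub}
n(x)\le K_0(x/\eta)^{1+\gamma}n(\eta)\qquad\text{for all }x\ge\eta,
\end{equation}
then $C_-(\delta/\eta)\ge\kappa\,n(\eta)/\eta$.
\end{lemma}
\begin{proof}
Let $j=k-1$, so that $2j\ge k>\gamma$. Put $g_\eta(t)=(\eta t)^je^{-\eta t}g(t)$. The entries
of $g_\eta$ are non-negative and at most $K$ times those of $g$. By \eqref{eq:cov} and
Plancherel's theorem,
\begin{equation}\label{eq:filt}
KC_N(\tau)\ge\int_0^\infty\tr[g_\eta(t+\tau)\Sigma g_\eta(t)^T]\,dt
=\int\cos(\omega\tau)\,S(\omega)\,d\omega,
\end{equation}
where $S(\omega)=(2\pi)^{-1}\eta^{2j}\|G^{(j)}(\eta+i\omega)\Sigma^{1/2}\|_2^2\ge0$. We show
that $S$ has a large mass, of which little lies at frequencies $|\omega|\gg\eta$.

{\bf Total mass.} We may assume $n(\eta)>0$. Then $P=P_{2\eta}$ is nonzero for large $N$. Let
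$f(t)=\tr[Pg(t)]/\tr P$, with Laplace transform $\tilde f$. Lemma~\ref{le:res} gives
\[
|\tilde f(z)|\le K/|z|\quad(\re z>0),\qquad \tilde f(2\eta)\ge\kappa/\eta .
\]
By Plancherel's theorem, the first bound implies $\int e^{-2t/s}f(t)^2dt\le Ks$ for all $s>0$.
Hence $\int_0^s|f|\le Ks$. For a small constant $b>0$, the second bound then gives
$\int_{b/\eta}^\infty e^{-2\eta t}|f|\,dt\ge\kappa/\eta$. By Cauchy--Schwarz,
$\int_{b/\eta}^\infty e^{-2\eta t}f^2dt\ge\kappa/\eta$. Since $\|g(t)\|_2^2\ge f(t)^2\tr P$,
\[
\int S\,d\omega=\int_0^\infty(\eta t)^{2j}e^{-2\eta t}\tr[g\Sigma g^T]\,dt
\ge\kappa\,n_N(2\eta)/\eta .
\]
Moreover $\liminf_Nn_N(2\eta)\ge n(\eta)$.

{\bf High frequencies.} By \eqref{eq:der} and \eqref{eq:word},
$S(\omega)\le K\eta^{2j}(1+\omega^2)^{-1}\tr W_z^{2j+2}$. Let $r=\eta/\delta\le1$. Using
\eqref{eq:om}, integration by parts and \eqref{eq:doub}, we get
\[
\limsup_N\int_{|\omega|>r}S\,d\omega
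\le K\eta^{2j}\int_0^\infty\frac{n(x+r)\,dx}{(x+r)^{2j+2}}
\le KK_0\,\delta^{2j-\gamma}\,\frac{n(\eta)}\eta .
\]
For $\tau=1/r$ we have $\cos(\omega\tau)\ge1/2$ on $|\omega|\le r$. The right side of
\eqref{eq:filt} is then at least $\frac12\int S-\frac32\int_{|\omega|>r}S$. Choosing $\delta$
small proves the lemma.
\end{proof}

{\bf Proof of Theorem~\ref{th:main}(b).} If $n(\epsilon)\asymp\epsilon^{1+\gamma}$, then
\eqref{eq:doub} holds for all small $\eta$ with one constant $K_0$. The lemma, with
$\eta=\delta/\tau$, gives the lower bound. Part (a) gives the upper bound.

Conversely, let $C(\tau)\asymp\tau^{-\gamma}$, and put $h(x)=n(x)/x^{1+\gamma}$. Suppose that
$h$ is unbounded. Choose $\eta_l\ge1/l$ with $h(\eta_l)\ge\frac12\sup_{x\ge1/l}h(x)$. Then
$h(\eta_l)\to\infty$, so $\eta_l\to0$, and \eqref{eq:doub} holds at $\eta_l$ with $K_0=2$. For
$\tau_l=\delta/\eta_l$ the lemma gives
$\tau_l^\gamma C_-(\tau_l)\ge\kappa h(\eta_l)\to\infty$, a contradiction. So
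$n(x)\le Kx^{1+\gamma}$.

Now \eqref{eq:up} and \eqref{eq:J} apply. For large $\tau$ they give
$\int x^{-1}(1+\tau x)^{-k}d\nu\ge\kappa\tau^{-\gamma}$. The regions $x\le1/(b\tau)$ and
$x>b/\tau$ contribute at most $K(b^{-\gamma}+b^{\gamma-k})\tau^{-\gamma}$. The rest contributes
at most $b\tau\,n(b/\tau)$. Fixing a large $b$ yields $n(b/\tau)\ge\kappa\tau^{-1-\gamma}$. \qed

\section{Heterogeneous delays}
\label{app:ver}
\subsection{Proof of Proposition~\ref{pr:pos}}
The means of a $p$-regular family lie in an interval $[m_-,m_+]\subset(0,\infty)$. We claim
that for each $r>0$ there is $b_r<1$ such that, throughout the family,
\begin{equation}\label{eq:gap}
\Big|\int e^{-zt}\phi(t)\,dt\Big|\le b_r\qquad(\re z\ge0,\ |z|\ge r).
\end{equation}
Choose $s$ with $\int_s^\infty\phi\le1/4$ for all $\phi$. For $|\zeta|=1$, consider the set of
$t\le s$ where $\re(\zeta e^{-zt})>1-\delta$. Its Lebesgue measure tends to zero with $\delta$,
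uniformly in $\zeta$ and $z$, as one checks separately for $\re z\ge r/2$ and
$|\im z|\ge r/2$. For small $\delta$ this set has $\phi$-mass at most $1/4$. So
\eqref{eq:gap} holds with $b_r=1-\delta/2$.

By Perron--Frobenius, $L>0$ implies $\|\re\alpha\|<1$. Entrywise domination then gives
$\|\alpha\|\le2$. Taking absolute values entry by entry proves (A1). In the same way,
\eqref{eq:gap} gives $\re T(z)\ge1-b_r$ for $|z|\ge r$, which proves (A3).

For (A2) we use a ground state transformation. Let $h=\sum_{j\ge0}(\re\alpha)^j\mathbf 1$. Its
entries are positive, and $(\re\alpha)h\le h$ entrywise. Given $u$, write $u_i=h_iv_i$ and set
\[
U_1=\frac12\sum_{ij}\alpha_{ij}h_ih_j(|v_i|^2+|v_j|^2),\qquad
U_2=\frac12\sum_{ij}\alpha_{ij}h_ih_j|v_i-v_j|^2 .
\]
Then $U_1\le|u|^2$ and $\mathcal E:=\ip u{Lu}=|u|^2-U_1+U_2$. Hence $U_2\le\mathcal E$ and
$U_1\ge|u|^2-\mathcal E$. We have
\[
2\re(\bar v_iv_j)=|v_i|^2+|v_j|^2-|v_i-v_j|^2,\qquad
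|\im(\bar v_iv_j)|\le\min(|v_i|,|v_j|)\,|v_i-v_j| .
\]
Summing these against $M_{ij}h_ih_j$ gives
\[
\re\ip u{Mu}\ge m_-|u|^2-2m_+\mathcal E,\qquad
|\im\ip u{Mu}|\le m_+\sqrt{2U_1U_2}\le m_+|u|\sqrt{2\mathcal E}.
\]
Take $\beta=2m_++b$. Then
$\re\ip u{(M+\beta L)u}\ge m_-|u|^2+b\mathcal E\ge2|u|\sqrt{m_-b\,\mathcal E}$. So $M+\beta L$
has real part at least $m_-$ and angle $\arctan(m_+/\sqrt{2m_-b})$. For large $b$ this angle is
smaller than $\pi/2-\theta_1$. \qed

\subsection{Self-averaging on the slow modes}
\begin{lemma}\label{le:avg}
Suppose that $\|\alpha\|\le1$, that $\nu_N\to\nu$ with $n(\epsilon)=O(\epsilon^{1+\gamma})$,
and that $\lim_{\epsilon\to0}\limsup_N\max_i(P_\epsilon)_{ii}=0$. Let
$M_{ij}=\alpha_{ij}m_{ij}$. Let $(m_{ij})$ and $(\Sigma_{ii})$ be bounded i.i.d.\ families,
independent of $\alpha$, with means $m$ and $\asi$. If $\|M\|$ is almost surely bounded, then
$M-m\id$ and $\Sigma-\asi\id$ are almost surely negligible.
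\end{lemma}
\begin{proof}
Condition on $\alpha$. We have $M-m\id=B-mL$, where $B_{ij}=\alpha_{ij}(m_{ij}-m)$, and $L$ is
negligible. Let $P=P_\epsilon$. Independence and $\sum_j\alpha_{ij}^2\le1$ give
\[
\E\|PBP\|_2^2=\frac1N\sum_{ij}\E[B_{ij}^2]\,P_{ii}P_{jj}\le K\,n_N(\epsilon)\max_jP_{jj}.
\]
The quantity $\|PBP\|_2$ is a convex, $N^{-1/2}$-Lipschitz function of the independent bounded
variables $m_{ij}$. By Talagrand's inequality~\cite{Tal}, it differs from its median by more
than $t$ with probability at most $4e^{-\kappa Nt^2}$. The squared median is at most twice the
second moment. Apply Borel--Cantelli for each rational $\epsilon$, and use the monotonicity of
$\|P_\epsilon BP_\epsilon\|_2$ in $\epsilon$. The same proof applies to
$B_{ij}=\delta_{ij}(\Sigma_{ii}-\asi)$.
\end{proof}

\section{Two counterexamples}
\label{app:opt}
\subsection{Rare long delays}
We prove Proposition~\ref{pr:opt}(a) with the single long jump familiar from renewal
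theory~\cite{BB,CD}. For $b=1,2,\dots$ let $t_b=2^{b^3}$ and $a_b=\kappa b^{-2}t_b^{-p}$, with
$\kappa$ chosen so that $\sum_ba_b=1$. The density $\phi=\sum_ba_b\mathbf 1_{[t_b,t_b+1]}$ is
bounded and has a finite $p$-th moment. Let $S_j$ and $S_l'$ be independent random walks with
step density $\phi$. By \eqref{eq:cov} and Fatou's lemma,
\[
C_-(\tau)\ge f(\tau):=\asi\sum_{j,l\ge0}q_{j+l}\,\E\,\triangle(\tau-S_j+S_l'),
\qquad q_j=\lim_N\tr\alpha^j\ge0 .
\]
For even $j\ge2$ we have $q_j=\int(1-x)^jd\nu\ge\kappa n(1/j)\ge\kappa j^{-1-\gamma}$.

Given $S_j$, let $l$ be the first integer with the parity of $j+1$ such that $S_l'\ge S_j$.
The overshoots of a renewal process of finite mean are tight~\cite[Ch.~XI]{Fel}. Combining this
with the law of large numbers gives constants $h$ and $j_0$ such that
\[
\mathbb P(S_l'-S_j\le h,\ l\le2j)\ge3/4\qquad(j\ge j_0).
\]
For large $b$ and $j\le t_b$, the $j$ steps of $S_j$ all avoid $[t_b,t_b+1]$ with probability
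at least $1-t_ba_b\ge3/4$.

In the terms of $f$ with first index $j+1$, keep only the event that exactly one step lies in
$[t_b,t_b+1]$. There are $j+1$ positions for that step. We obtain
\[
\int_{t_b-h-1}^{t_b+2}f(\tau)\,d\tau\ge\kappa\,a_b\sum_{j_0\le j\le t_b}j^{-\gamma}.
\]
After multiplication by $t_b^\gamma$, the right side is at least $\kappa b^{-2}t_b^{\gamma-p}$
if $p<\gamma$, and at least $\kappa b$ if $p=\gamma=1$. Both diverge, while the interval of
integration has fixed length. \qed

\subsection{A lattice with drift}
For Proposition~\ref{pr:opt}(b), take \eqref{eq:haw} with $\phi_{ij}(t)=e^{-t}$ and
$\bar\Lambda=1$. Let $Q$ be the average of the $D$ unit shifts in the positive coordinate
directions. Then $\re(\id-Q)=\Delta$, so $L$ is the same as for the next-neighbor lattice, and
(A4) holds. The proofs of (A1) and (A3) in App.~\ref{app:ver} did not use the angle of $A$.

The eigenvalues of $Q$ are $\lambda=D^{-1}\sum_de^{iy_d}$, with $y\in[-\pi,\pi]^D$. In a mode
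where $\alpha$ has eigenvalue $\lambda$, the measure $\Psi$ equals
$\delta_0+\lambda e^{-(1-\lambda)t}dt$. By (A4), the limiting autocorrelation before binning is,
for $t>0$,
\[
\bar c(t)=\int_{[-\pi,\pi]^D}\frac{\lambda(2-\lambda)}{2(1-\re\lambda)}\,
e^{-(1-\lambda)t}\,\frac{dy}{(2\pi)^D}.
\]
Substituting $y=v/\sqrt t$ gives
\[
t^{D/2-1}\bar c(t)=\int_{\mathbb R^D}e^{i\sqrt t\,(v_1+\dots+v_D)/D}\,u_t(v)\,dv .
\]
Here $u_t$ converges pointwise as $t\to\infty$, and
$|u_t(v)|\le K|v|^{-2}e^{-\kappa|v|^2}$. As $D\ge3$, the convergence holds in $L^1$. By the
Riemann--Lebesgue lemma the integral tends to zero. \qed

\section{Spectral edge of the sparse ensemble}
\label{app:sparse}
We prove Theorem~\ref{th:sparse}. The matrix $Q$ is symmetric and stochastic, so the top
eigenvalue of $\alpha$ is $\aal$. For an integer $h\ge2$ let
$Z_h=\sum_e\lfloor\ell_e/h\rfloor$. We claim that
\begin{equation}\label{eq:count}
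\#\{\text{eigenvalues of }\mathcal L\text{ in }[0,\pi^2/h^2]\}\ge Z_h,\qquad
\#\{\text{eigenvalues of }\mathcal L\text{ in }(0,\kappa/h^2)\}\le Z_h .
\end{equation}

{\bf First inequality.} The paths contain $Z_h$ edge-disjoint segments of $h$ edges each. On
such a segment take the function $j\mapsto\sin(\pi j/h)$, extended by zero. These functions are
orthogonal, both for the scalar product and for the form of $\mathcal L$. Each has Rayleigh
quotient $2-2\cos(\pi/h)\le\pi^2/h^2$.

{\bf Second inequality.} Orient each path. Consider the functions $f$ that vanish at the
positions $h,2h,\dots$ along every path and have zero sum over the skeleton. They form a
subspace of codimension at most $Z_h+1$. Let $\mathcal E=\ip f{\mathcal Lf}$, and let
$\mathcal E_e$ be the contribution of path $e$ to it.

If path $e$ has ends $u$ and $v$, then $f(u)-f(v)$ is a sum of at most $2h$ increments over
distinct edges of the path. So $|f(u)-f(v)|^2\le2h\mathcal E_e$. The spectral gap of the
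skeleton gives
\[
\sum_{u\in\text{skeleton}}|f(u)|^2\le20h\,\mathcal E .
\]
The prescribed zeros cut the paths into pieces of at most $h$ edges. Each piece starts at a
vertex $u$ that is a zero of $f$ or belongs to the skeleton. On that piece,
$\sum|f|^2\le2(h+1)(|f(u)|^2+h\mathcal E_{\rm piece})$. A skeleton vertex starts at most three
pieces. Summing gives $|f|^2\le Kh^2\mathcal E$. By min-max, at most $Z_h+1$ eigenvalues are
smaller than $\kappa/h^2$. One of them is zero, which proves \eqref{eq:count}.

{\bf The limit of large $N$.} We have
$\E\lfloor\ell_e/h\rfloor=h^{-2-2\gamma}\sum_{j\ge1}j^{-2-2\gamma}$. By the strong law of large
numbers, $Z_h/N$ converges almost surely to a positive constant times $h^{-2-2\gamma}$, for all
$h$. Since $L=1-\aal+\aal\mathcal L/3$, \eqref{eq:count} gives
$n(\epsilon)\asymp\epsilon^{1+\gamma}$ for all limit points, with the same constants.

Grouping the positive eigenvalues of $\mathcal L$ in the intervals
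$[\kappa4^{-j-1},\kappa4^{-j})$ gives
\[
\int_{(0,\epsilon]}x^{-1}d\nu_N\le\frac1{N(1-\aal)}+\frac KN\sum_{j\ge j_\epsilon}4^jZ_{2^j},
\]
where $j_\epsilon\to\infty$ as $\epsilon\to0$. The last sum is a sum over $e$ of i.i.d.\
variables with mean at most $K\sum_{j\ge j_\epsilon}4^{-j\gamma}$. The strong law therefore
gives the last condition in (A4). Proposition~\ref{pr:pos} and Theorem~\ref{th:main}, with the
remark on limit points, complete the proof. \qed

\end{document}
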